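\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Attacker-Win Equilibrium for Guarding a Translating Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the differential game in which a line segment moving at constant velocity is guarded by a defender attached to it. The attacker is assumed to be faster than the target, but slower than the defender along the target. For the attacker-win scenario, whose payoff is the terminal miss-distance, Das, Dorothy, Bell, and Shishika found the equilibrium feedback strategies and the Value function. We give a short, self-contained proof of their theorem by reducing the game to the maximization of one concave function on an interval. Both saddle-point inequalities are proved against arbitrary measurable controls, with no use of optimal control theory. The barrier surface follows from the same function.
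\end{abstract}

\section{INTRODUCTION}

Target guarding is a pursuit-evasion game, going back to Isaacs \cite{Isaacs}, in which a defender tries to keep an attacker away from a given set. This paper concerns a version in which the set moves and carries the defender with it.

For stationary targets, such games are often solved by comparing arrival times. In \emph{perimeter-defense} games the defender is confined to the boundary of the target \cite{SK}, and a natural payoff is the difference between the players' travel times to a breaching point \cite{LSK}. Lee and Bakolas \cite{LB} obtain a Value of the same form for a freely moving defender, and verify it with the Hamilton--Jacobi--Isaacs equation.

A segment that translates along its own direction was studied in \cite{DS}. Das, Dorothy, Bell, and Shishika \cite{DDBS} allow any direction of translation, and their main theorem \cite[Theorem~2]{DDBS} solves the attacker-win scenario. They first treat an infinite line by means of the Hamiltonian, the adjoint equations, the transversality conditions, and the characteristics. When the resulting heading misses the segment, they select the endpoint as the aim point that deviates least from it. These steps identify the strategies. Their optimality against arbitrary deviations, such as a detour around the endpoint, is argued informally.

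In this paper, we prove that theorem from two observations. First, the attacker cannot gain more at any point of the target than its lead in arrival time there. Second, this lead is a concave function of the point. The Cauchy--Schwarz inequality then replaces the Hamiltonian analysis, and concavity settles the endpoint case. The Value function is never differentiated, and detours need no separate treatment.

The strategies, the Value, and the barrier are due to \cite{DDBS}, and the vector used in our Cauchy--Schwarz step is the attacker's part of their adjoint vector. The comparison of arrival times comes from \cite{SK,LSK}. Following an opponent's projection onto a path is the guarding idea of Aigner and Fromme \cite{AF}; see \cite{BC} for planar domains. The attacker's travel time is that of Zermelo's navigation problem in a uniform wind \cite{Zermelo}. No result of these works is assumed below.

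Under the speed assumptions (A1) and (A2) of \cite{DDBS}, this paper contributes: (i) an elementary and complete proof of \cite[Theorem~2]{DDBS}; and (ii) a short derivation of the winning regions and the barrier between them. The defender-win game of degree in \cite[Sec.~IV]{DDBS} has a different payoff and is not treated here.

\section{PROBLEM FORMULATION}

This section states the game in the frame of the target, which occupies $T=[0,L]\times\{0\}$. The attacker is at $\mathbf z=[x,y]$, and the defender is at $[d,0]$ with $d\in[0,L]$. The dynamics are
\begin{equation}\label{eq:dynamics}
\dot{\mathbf z}=v_A\mathbf u-\mathbf w,\qquad \dot d=\omega_D .
\end{equation}
Here $\mathbf w=[w_x,w_y]=v_T[\cos\phi_T,\sin\phi_T]$ is the constant inertial velocity of the target. The controls are the attacker's inertial heading $\mathbf u=[\cos\phi_A,\sin\phi_A]$ and the defender's velocity $\omega_D\in[-1,1]$. Both are measurable in time, and $\omega_D$ must keep $d$ in $[0,L]$.

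The speeds satisfy the two conditions of \cite{DDBS}:
\begin{itemize}
\item[\textbf{A1})] $v_A>\|\mathbf w\|$.
\item[\textbf{A2})] $v_A+|w_x|<1$.
\end{itemize}
In particular, $|\dot x|<1$ for every heading. We write
\[
[X,Y]:=[x-d,\;y],\qquad \lambda:=\sgn X .
\]
The game starts at time $0$ with $\mathbf z\notin T$, and ends at the first time $t_f$ at which $\mathbf z(t_f)\in T$.

\section{ATTACKER-WIN SCENARIO}

The attacker maximizes, and the defender minimizes, the miss-distance
\[
J:=|X(t_f)|.
\]
A play that never reaches $T$ is given $J=0$. The attacker-win region $\mathcal R_A$ consists of the states from which the attacker can force $J>0$.

A pair of feedback strategies is an equilibrium with Value $V$ if the defender's strategy guarantees $J\le V$ and the attacker's guarantees $J\ge V$. We prove these guarantees against every control of the opponent, so they hold whatever strategy generates that control.

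\subsection{Lead in Arrival Time}

Fix the initial state. For $s\in\mathbb R$, let $\mathbf q(s):=[s,0]-\mathbf z$. Integrating \eqref{eq:dynamics} shows that the attacker can be at $[s,0]$ at time $t$ only if
\begin{equation}\label{eq:reach}
\|\mathbf q(s)+t\mathbf w\|\le v_At .
\end{equation}
By (A1), the right side minus the left side increases strictly and without bound in $t$. Hence equality holds at exactly one time $\tau(s)\ge0$, and \eqref{eq:reach} means $t\ge\tau(s)$.

A constant heading gives equality in \eqref{eq:reach}. So for $\mathbf q\ne0$, exactly one constant heading leads to $[s,0]$, namely $\mathbf u=(\mathbf q/\tau+\mathbf w)/v_A$, and it arrives at time $\tau(s)$. We call this motion the \emph{straight run} to $s$. With $\mathbf n:=\mathbf q/\|\mathbf q\|$, its speed $\hat v=\|\mathbf q\|/\tau$ is the positive root of $\|\hat v\mathbf n+\mathbf w\|=v_A$. Thus
\begin{equation}\label{eq:run}
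\begin{aligned}
\mathbf u&=(\hat v\,\mathbf n+\mathbf w)/v_A,\\
\hat v&=-\mathbf n\cdot\mathbf w+\sqrt{v_A^2-\|\mathbf w\|^2+(\mathbf n\cdot\mathbf w)^2}.
\end{aligned}
\end{equation}

The pairs $(s,t)$ satisfying \eqref{eq:reach} form a convex set, by the triangle inequality. Therefore $\tau$ is convex, and the attacker's \emph{lead}
\begin{equation}\label{eq:lead}
F(s):=\lambda(s-d)-\tau(s)
\end{equation}
is a concave function of $s$.

The defender's strategy in \cite{DDBS} is
\begin{equation}\label{eq:defender}
\omega_D^*=\sgn X .
\end{equation}
Let the \emph{shadow} $c$ be the point of $[0,L]$ nearest to $x$. When $c\ne d$, the law \eqref{eq:defender} moves the defender toward the shadow at unit speed. When $c=d$, the law is either on its switching surface or pushing against an endpoint, and we allow any admissible control there.

\begin{lemma}\label{lem:defender}
For each attacker control, \eqref{eq:defender} determines a unique defender motion. If the play has $J>0$, then the initial sign $\lambda$ is nonzero, $\omega_D=\lambda$ throughout, and $J\le F(s)$ at the landing point $s=x(t_f)$.
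\end{lemma}

\begin{proof}
By (A2), the shadow is slower than the defender. The gap $|c-d|$ therefore decreases while it is positive, and so it cannot leave zero. Thus the defender runs at unit speed until it meets the shadow and moves with it afterwards, which is admissible.

The final gap equals $J$. If $J>0$, the gap never vanished, so $c-d$ kept its initial sign $\lambda$. Then $J=\lambda(s-d(0))-t_f\le F(s)$, because $t_f\ge\tau(s)$.
\end{proof}

\subsection{Infinite Length Target}

Let $X\ne0$. We first maximize $F$ over the whole axis. Put $a:=w_y$ and $b:=1+\lambda w_x$, and consider the equation
\begin{equation}\label{eq:root}
v_A\sqrt{1+\eta^2}-a\eta-b=0 .
\end{equation}
Its left side is negative at $\eta=0$ by (A2), and tends to $+\infty$ as $\eta\to\pm\infty$ by (A1). So there is a root of each sign, and squaring identifies the two roots as
\begin{equation}\label{eq:eta}
\eta=\frac{ab\pm v_A\sqrt{a^2+b^2-v_A^2}}{v_A^2-a^2}.
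\end{equation}
Take the positive root if $Y\le0$ and the negative root if $Y>0$.

By Cauchy--Schwarz and \eqref{eq:root}, every heading satisfies
\begin{equation}\label{eq:CS}
\lambda\dot x+\eta\dot y\le v_A\sqrt{1+\eta^2}-\lambda w_x-\eta w_y=1,
\end{equation}
with equality for
\begin{equation}\label{eq:free}
\mathbf u^*=\frac{[\lambda,\eta]}{\sqrt{1+\eta^2}} .
\end{equation}
Under $\mathbf u^*$ we have $\eta\dot y=1-\lambda\dot x>0$. By the choice of root, this heading brings the attacker to the axis, at a point that we call $[x_B,0]$. If $Y=0$, then $x_B=x$.

Integrating \eqref{eq:CS} along the straight run to $s$ gives $\lambda(s-x)-\eta y\le\tau(s)$, with equality at $s=x_B$. In terms of the lead,
\begin{equation}\label{eq:max}
F(s)\le F(x_B)=\lambda X+\eta Y\qquad\text{for all }s\in\mathbb R .
\end{equation}

\subsection{Finite Length Target}

Let $x_E:=(1+\lambda)L/2$ be the endpoint on the attacker's side. Define the aim point and its lead by
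\[
s^*:=\begin{cases}x_B,&\text{if }x_B\in[0,L],\\ x_E,&\text{otherwise,}\end{cases}
\qquad V_a:=F(s^*).
\]
We can now prove the main theorem of \cite{DDBS}.

\begin{theorem}[Finite-Length Target]\label{thm:main}
Assume (A1) and (A2), and let $\mathbf z\notin T$ and $X\ne0$. If $V_a\le0$, then \eqref{eq:defender} forces $J=0$. If $V_a>0$, then the game has Value $V_a$, and the following state feedback strategies are an equilibrium. The defender uses \eqref{eq:defender}. The attacker uses \eqref{eq:free} if $x_B\in[0,L]$, and otherwise uses \eqref{eq:run} with $\mathbf n$ pointing at $[x_E,0]$. For $Y\neq0$, this Value equals
\begin{equation}\label{eq:value}
\sgn(X)\Bigl(X-\frac Ym\Bigr),\quad
m=\frac{v_A\sin\phi_A-w_y}{v_A\cos\phi_A-w_x-\lambda},
\end{equation}
where $\phi_A$ is the equilibrium heading angle.
\end{theorem}

\begin{proof}
After reflecting in the line $x=L/2$ if necessary, we may assume $\lambda=1$ and $x_E=L$.

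\emph{Defender's guarantee.} If $F(x_B)<0$, then $F<0$ everywhere by \eqref{eq:max}. Hence $V_a<0$, and Lemma~\ref{lem:defender} gives $J=0$. Otherwise $x_B\ge d\ge0$ by \eqref{eq:lead}, so $s^*=\min\{x_B,L\}$. A concave function is nondecreasing to the left of a maximizer, and therefore
\begin{equation}\label{eq:interval}
V_a=\max_{s\in[0,L]}F(s).
\end{equation}
By Lemma~\ref{lem:defender}, the defender guarantees $J\le\max\{V_a,0\}$.

\emph{Attacker's guarantee.} Let $V_a>0$, and consider the straight run to $s^*$. It first meets $T$ at time $t_f=\tau(s^*)$; if $Y=0$, this is because it runs from $x>L$ to $L$. For every defender control,
\[
X(t)\ge x(t)-d(0)-t .
\]
The right side is affine in $t$, and equals $X(0)>0$ at $t=0$ and $V_a>0$ at $t=t_f$. Hence $J\ge V_a$, and $\lambda=1$ throughout.

The attacker's feedback strategy always steers straight at the current aim point, so we check that this point stays fixed along the run. Since $\lambda$ and the sign of $Y$ do not change before $t_f$, the point $x_B$ is the projection of $\mathbf z$ onto the axis in a fixed direction. Thus
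\[
x_B(t)-s^*=(1-t/t_f)\,(x_B(0)-s^*).
\]
So $x_B$ either stays at $s^*$ or stays beyond $L=s^*$, and the run is a closed-loop trajectory. It is the only one: since $s^*>0$, the aim point near the run is $\min\{x_B,L\}$, which is Lipschitz in $\mathbf z$, and so the heading \eqref{eq:run} is locally Lipschitz there off $T$.

\emph{Value.} The two guarantees give an equilibrium with Value $V_a$. In equilibrium play $\omega_D=\lambda$ by Lemma~\ref{lem:defender}, so the relative position moves from $[X,Y]$ to $[\lambda V_a,0]$ along a line of slope $m$. This yields \eqref{eq:value}.
\end{proof}

For $Y=0$, the quotient $Y/m$ in \eqref{eq:value} is $0/0$, while the expression $V_a=F(x_E)$ remains valid.

\section{GAME OF KIND}

States with $X=0$ are won by the defender, by Lemma~\ref{lem:defender}. Theorem~\ref{thm:main} therefore gives
\[
\mathcal R_A=\{X\ne0,\ V_a>0\},
\]
and the defender forces $J=0$ from every other initial state.

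To describe this region, fix $d$ and $\lambda\in\{-1,1\}$. The first step of the proof shows that $V_a$ and $\max_{[0,L]}F$ are either both negative or equal. Put $r=\lambda(s-d)$ and $R=|x_E-d|$. By \eqref{eq:reach}, $V_a\ge0$ holds exactly when
\begin{equation}\label{eq:discs}
\bigl\|\mathbf z-[d+\lambda r,0]-r\mathbf w\bigr\|\le v_Ar
\quad\text{for some }r\in(0,R],
\end{equation}
and $V_a>0$ holds exactly when the inequality can be made strict. By (A2), every point of these discs has $\sgn X=\lambda$. If $R=0$, the attacker has no winning position on this side.

If $R>0$, the discs in \eqref{eq:discs} are obtained by shrinking the largest one toward the defender. The barrier $\{V_a=0\}$ on this side thus consists of the two tangent segments from the defender to the circle with center $[x_E,0]+R\mathbf w$ and radius $v_AR$, together with the far arc between them. By \eqref{eq:root}, the tangent lines are $\lambda X+\eta Y=0$, one for each root in \eqref{eq:eta}. These are the linear and circular sections found in \cite[Sec.~V]{DDBS}.

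\section{NUMERICAL EXAMPLE}

Consider the attacker-win example of \cite{DDBS}, with $v_A=0.7$, $v_T=0.2$, $\phi_T=2\pi/3$, $L=1$, $d=0.4$, and $\mathbf z=[0.75,0.25]$. Here $\eta\approx-0.561$ and $x_B\approx1.094>L$, so the attacker aims at the right endpoint. The run takes time $\tau(1)\approx0.397$, and $V_a=0.6-\tau(1)\approx0.203$. This agrees with the Value $0.2$ reported there.

\section{CONCLUSIONS}

Under (A1) and (A2), the Value of the attacker-win game is the attacker's largest lead in arrival time over the target. The defender enforces this bound by chasing the attacker's shadow, and the attacker attains it with one straight run. Since the lead is concave, the best aim point on the segment is the one nearest to the best aim point on the whole line. It would be interesting to know whether a similar reduction exists for targets that rotate or maneuver.

\end{document}
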